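# Minimax Rates for Classification under Covariate Shift, with and without Knowledge of the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of learning a VC class that contains the Bayes classifier, when the target marginal has bounded Rényi divergence from the source marginal. The rates are tight up to constants at every noise level, for three kinds of learners: those that see only the source sample, those that also see unlabeled data, and those that know the density ratio. Without noise the three rates coincide, and every empirical risk minimizer attains them. With noise, unlabeled data can remove a logarithmic factor that no source-only learner avoids. The density ratio can remove a polynomial factor that no finite amount of unlabeled data removes.

## 1 Introduction

Under covariate shift, the source and target domains label their inputs in the same way but draw them from different marginals. For well-specified parametric models, the learner may ignore the target [1, 2]. In classification, one usually assumes only that the Bayes classifier belongs to a class of VC dimension $d$. The available guarantees then come from a change of measure [3, 4] or from importance weighting [5]. They leave a basic question open: *when the shift has bounded divergence, what is the best possible target risk, and what must the learner know about the target to reach it?*

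We answer this question for every finite Rényi order above one and every noise margin $\gamma\in[0,1]$. With $n$ labeled examples, $N=n/d$, and a fixed bound on the chi-squared divergence, the minimax rates include the following.

| Noise margin | Source sample only | With unlabeled data | Known density ratio |
|---|---|---|---|
| $\gamma=1$ (no noise) | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $N^{-1/3}\le\gamma\le 1/2$ | $\sqrt{\log N/(\gamma N)}$ | $\sqrt{\log(1/\gamma)/(\gamma N)}$ | $N^{-1/2}$ |
| $\gamma=0$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/2}$ |

Section 2 recalls learning with bounded noise. Section 3 describes the shift model and the earlier bounds. Section 4 proves three upper bounds and the matching lower bounds.

## 2 Bounded Noise in Supervised Learning

Let $\mathcal H$ be a class of classifiers $X\to\{-1,+1\}$ of VC dimension at most $d$. The sample $S$ consists of $n$ i.i.d. examples $(x,y)$ with $x\sim P$ and $\mathbf E[y\mid x]=\eta(x)$. We assume $n\ge d\ge2$ and write $N=n/d$. Logarithms are natural, $1/0=\infty$, and the usual measurability conditions are assumed.

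**Definition 1.** The function $\eta$ has *margin* $\gamma\in[0,1]$ if some $h^*\in\mathcal H$ satisfies $\eta(x)h^*(x)\ge\gamma$ for all $x$. The *excess risk* of a classifier $f$ under $P$ is
$$\mathcal E_P(f)=\int|\eta|\,\mathbf I[f\ne h^*]\,dP .$$

An empirical risk minimizer (ERM) is any rule that returns some $\hat h\in\mathcal H$ with the fewest errors on its sample.

**Theorem 1** (Massart and Nédélec [6]). *For an absolute constant $C$, every ERM trained on $k\ge1$ examples satisfies*
$$\mathbf E\,\mathcal E_P(\hat h)\le C\min\Big\{\sqrt{\frac dk},\ \frac{d}{\gamma k}\log\Big(e+\frac{\gamma^2k}{d}\Big)\Big\}.$$

We need this bound on parts of the space. Fix $B\subseteq X$ with $P(B)\le u$, and let $\hat h_B$ be an ERM on the examples of $S$ that fall in $B$. Then
$$\mathbf E\int_B|\eta|\,\mathbf I[\hat h_B\ne h^*]\,dP\le C\min\Big\{\sqrt{\frac uN},\ \frac{\log(e+\gamma^2Nu)}{\gamma N}\Big\}.\tag{1}$$
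To see this, we may assume $P(B)=u>0$. Let $k$ be the number of examples in $B$. By Chebyshev's inequality, $\Pr(k<nu/2)\le4/(nu)$, so this event contributes at most $\min\{u,4/n\}$. Otherwise, apply Theorem 1 to $P(\cdot\mid B)$ and use that its bound decreases in $k$.

We also use the relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1]. Let $\mathcal A$ be a family of sets with growth function $\mathsf S_{\mathcal A}$, and let $\hat P$ be the empirical measure of $k$ draws from $P$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$$P(A)\le2\hat P(A)+b,\qquad \hat P(A)\le2P(A)+b,\qquad\text{where } b=\frac4k\log\frac{8\,\mathsf S_{\mathcal A}(2k)}{\delta}.\tag{2}$$

## 3 Adaptation under a Bounded Rényi Divergence

The learner is now evaluated by $\mathcal E_Q$, where $Q$ is the target marginal and $\eta$ is unchanged. Fix $\alpha\in(1,\infty)$ and $V\ge2$, and put $\beta=1-1/\alpha$. From here on, $c$ and $C$ denote positive constants that depend only on $\alpha$.

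**Definition 2.** An *instance* is a triple $(P,Q,\eta)$ such that $\eta$ has margin $\gamma$ and the density ratio $w=dQ/dP$ exists and satisfies $\|w\|_{L^\alpha(P)}\le V^\beta$.

Equivalently, the Rényi divergence of order $\alpha$ is at most $\log V$. For $\alpha=2$ the condition reads $1+\chi^2(Q\|P)\le V$. By Hölder's inequality, every $\varphi:X\to[0,1]$ satisfies
$$\int\varphi\,dQ\le\Big(V\int\varphi^{1/\beta}dP\Big)^\beta\le\Big(V\int\varphi\,dP\Big)^\beta.\tag{3}$$
We express the rates with the two quantities
$$\theta=\min\{1/\gamma,\sqrt N\},\qquad \rho=(V\theta/N)^\beta .$$
The existing methods give the following guarantees.

**Theorem 2** (after [3, 5, 6, 8]). *On every instance:*

*(i) every ERM satisfies $\mathbf E\,\mathcal E_Q(\hat h)\le C\rho\,\big(1+\log(N/\theta^2)\big)^\beta$;*

*(ii) if $\alpha\ge2$, the ERM weighted by $w$ has expected target excess risk at most $C\sqrt{V/N}$.*

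Part (i) combines Theorem 1 with the change of measure (3), as in [3]. Part (ii) is the maximal inequality for VC classes with envelope $w$ [8, Theorems 2.6.4 and 2.14.1]. That inequality bounds the expected uniform deviation of the weighted empirical risk by $C\|w\|_{L^2(P)}\sqrt{d/n}$, and $\int w^2dP=\int w\,dQ\le(\int w^{\alpha-1}dQ)^{1/(\alpha-1)}\le V$.

The closest earlier work is that of Hanneke and Kpotufe [4]. They prove bounds of type (i) under transfer-exponent conditions, with lower bounds that match up to logarithms, and they find no minimax gain from unlabeled target data. Their conditions constrain only classifiers in $\mathcal H$, so their lower bounds concern larger families of instances and do not carry over. Ben-David and Urner [9] study the utility of unlabeled data when the labels need not be realizable on the source. Ma et al. [10] treat shifts of bounded second moment in kernel regression. To our knowledge, the minimax rates under Definition 2 were not known.

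## 4 New Results

### 4.1 Improvement of Theorem 2

For a given ERM, let $p(x)=\Pr_S(\hat h(x)\ne h^*(x))$. The integral $\int p^2dP$ is the *expected joint error* of two independent runs, measured against $h^*$. Germain et al. [11, Proposition 4] pair the expected joint error with the chi-squared divergence by the Cauchy–Schwarz inequality. We use this pairing in the form of the first inequality of (3). To bound the joint error, we extend to noisy labels a conditioning argument of Simon [12] and Aden-Ali et al. [13]. Write $\ell(\gamma)=\log\frac{e}{1-\gamma}\in[1,\infty]$.

**Theorem 3.** *On every instance, every ERM satisfies $\mathbf E\,\mathcal E_Q(\hat h)\le C\,r_{\rm src}$, where*
$$r_{\rm src}=\rho\,\kappa^\beta,\qquad \kappa=1+\frac{\log(N/\theta^2)}{\ell(\gamma)} .$$

*Proof.* If $\gamma\le7/8$, then $\ell(\gamma)$ is bounded and Theorem 2(i) suffices. So assume $\gamma>7/8$. Then $1\le\theta\le8/7$. Given the inputs, the labels differ from those of $h^*$ independently, each with probability at most $\nu=(1-\gamma)/2<1/16$.

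Let $D$ be the number of examples of $S$ on which $\hat h\ne h^*$. Suppose a labeling differs from that of $h^*$ on $k$ examples. It can minimize the empirical risk only if at least half of these $k$ labels are flipped, which has probability at most $2^k\nu^{k/2}\le\nu^{k/4}$. By Sauer's lemma, $\Pr(D\ge t)\le(eN)^d\nu^{t/4}$ for $t>0$. Integrating gives
$$\mathbf E D\le\frac{4\,(d\log(eN)+1)}{\log(1/\nu)}\le Cd\kappa .$$

Fix a set $U$ with $u=P(U)>0$, and let $k$ be the number of examples in $U$. Apply (2) to $P(\cdot\mid U)$ and the sets $\{h\ne h^*\}$, and integrate over $\delta$. For $k\ge1$ this gives
$$P(\hat h\ne h^*\mid U)\le\frac{2D}{k}+\Gamma,\qquad\text{where }\Gamma\ge0\text{ and }\ \mathbf E[\Gamma\mid k]\le\frac{Cd}{k}\log\Big(e+\frac kd\Big).$$
Multiply by $u$ and take expectations. As in (1), the event $k<nu/2$ contributes at most $4/n$. Hence
$$\int_Up\,dP\le\frac CN\big(\kappa+\log(e+Nu)\big).$$

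Now take $U=\{p>t\}$ with $0<t<1$. Then $tNu\le C\kappa+C\log(e+Nu)$. So either $Nu\le2C\kappa/t$ or $Nu\le(2C/t)\log(e+Nu)$. In both cases,
$$P(p>t)\le\frac{C\,(\kappa+\log(1/t))}{Nt}.$$
Since $1/\beta>1$, we obtain
$$\int p^{1/\beta}dP=\frac1\beta\int_0^1t^{1/\beta-1}P(p>t)\,dt\le\frac{C\kappa}{N}.$$
By (3), $\mathbf E\,\mathcal E_Q(\hat h)\le\int p\,dQ\le(CV\kappa/N)^\beta$. ∎

The logarithm of Theorem 2(i) thus disappears when there is no noise, or when the noise rate is polynomially small in $N$. This holds for every ERM, even though some ERMs lose a factor $\log N$ on the source itself [14]. Without shift, a logarithm was recently removed from the ERM bound under Tsybakov noise [15]. We show in Section 4.4 that no source-only learner improves on Theorem 3.

### 4.2 A New Bound from Unlabeled Data

Suppose that the learner also receives $m$ unlabeled draws from each of $P$ and $Q$, independent of $S$. We use them to partition $X$ according to the apparent density ratio, and then run one ERM in each block. The partition is tested only on disagreement regions, as in the $\mathcal H\Delta\mathcal H$-distance [16]. Its construction resembles the multicalibrated partitions of Gopalan et al. [17].

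**Theorem 4.** *There is a learner, depending on $\mathcal H,\alpha,\gamma,V$ and using $m\le Cn^2/d$, whose output $f$ satisfies $\mathbf E\,\mathcal E_Q(f)\le C\,r_{\rm unl}$ on every instance, where*
$$r_{\rm unl}=\rho\,(1+\log K)^\beta,\qquad K=\max\Big\{1,\ \min\Big\{\theta,\ \frac N{\theta^2},\ \frac1\rho\Big\}\Big\}.$$

*Proof.* If $K=1$, then $\rho\ge1$ or $\kappa=1$, and Theorem 3 suffices. So assume $K>1$. Then $\theta=1/\gamma$ and $N^{-\beta}\le\rho<1$. Set
$$J=\lceil\log_2\log(e+N)\rceil,\qquad \xi=\frac\rho J,\qquad \tau_j=\frac{\rho N}{2^j\theta^2K}\quad(1\le j\le J).$$

*The learner.* Let $\hat P$ and $\hat Q$ be the empirical measures of the unlabeled samples. We maintain a partition $B_0,\dots,B_J$ of $X$, starting from $B_J=X$. While there are $j\ge1$ and $h,h'\in\mathcal H$ for which the set $A=B_j\cap\{h\ne h'\}$ satisfies
$$\hat Q(A)\ge4\tau_j\hat P(A)+\xi ,$$
we move $A$ from $B_j$ to $B_{j-1}$. When no move remains, we output the classifier $f$ that equals $\hat h_{B_j}$ on each $B_j$.

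Put $U_j=B_0\cup\dots\cup B_{j-1}$. A move at level $j$ adds to $U_j$ a disjoint set of $\hat Q$-mass at least $\xi$, and leaves the other $U_i$ unchanged. So there are at most $J^2/\rho$ moves.

*Accuracy of the tests.* Let $\mathcal A$ contain every set $B_j\cap\{h\ne h'\}$ obtainable after at most $J^2/\rho$ moves, whether or not these moves pass the test. This family does not depend on the data. The trace of such a set on a finite sample is determined by the successive indices $j$ and the traces of the successive classifiers. Hence
$$\log\mathsf S_{\mathcal A}(2m)\le CJ^2N^\beta d\,\log\big(J(e+m/d)\big).$$
Apply (2) to both marginals with $\delta=\rho$. Since $\beta<1$, taking $m=\lceil CdN^2\rceil$ with $C$ large enough gives $b\le1/(9JN)$. As $\max\{1,\tau_j\}\le\rho N$, it follows that $(8\tau_j+1)b\le\xi$.

The failure of (2) adds at most $2\rho$ to the risk. From now on, fix unlabeled samples for which it holds. Every set $A$ moved at level $j$ satisfies
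$$2Q(A)\ge\hat Q(A)-b\ge2\tau_j(P(A)-b)+\xi-b\ge2\tau_jP(A).$$
The final $U_j$ is the disjoint union of these sets, so
$$Q(U_j)\ge\tau_jP(U_j).\tag{4}$$
At termination, every $A=B_j\cap\{h\ne h'\}$ with $j\ge1$ fails the test. Therefore
$$Q(A)\le2\hat Q(A)+b\le8\tau_j\hat P(A)+2\xi+b\le16\tau_jP(A)+3\xi.\tag{5}$$

*Size of the blocks.* By (3), $Q(U_j)\le\min\{1,(VP(U_j))^\beta\}$. Together with (4), this gives $P(U_j)\le\min\{1,\,1/\tau_j,\,(V^\beta/\tau_j)^\alpha\}$. Substituting the values of $\tau_j$ and $\rho$,
$$\frac{NP(U_j)}{\theta^2}\le\min\Big\{\frac N{\theta^2},\ \frac{2^jK}{\rho},\ (2^jK)^\alpha\theta^{\alpha-1}\Big\}\le(2^jK^2)^\alpha .$$
The last step uses that $K$ equals one of $N/\theta^2$, $1/\rho$ and $\theta$.

Let $\epsilon_j=\mathbf E_S\int_{B_j}|\eta|\,\mathbf I[f\ne h^*]\,dP$. For $j<J$ we have $B_j\subseteq U_{j+1}$. Thus (1) yields
$$\epsilon_j\le\frac{C\theta}{N}(1+j+\log K)\quad(j<J),\qquad \epsilon_J\le\frac{C\theta}{N}\log(e+N)\le\frac{C\theta}{N}2^J .$$

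*The target risk.* By (3), the block $B_0$ contributes at most $(V\epsilon_0)^\beta\le Cr_{\rm unl}$. For $j\ge1$, apply (5) to $A=B_j\cap\{\hat h_{B_j}\ne h^*\}$. Since $1/\theta\le|\eta|\le1$, the block $B_j$ contributes at most $16\tau_j\theta\epsilon_j+3\xi$. These contributions sum to at most
$$\frac{C\rho}{K}\Big(1+\sum_{j\ge1}2^{-j}(1+j+\log K)\Big)+3\rho\le C\rho .\qquad∎$$

For any fixed $\gamma>0$, the quantity $K$ is bounded. Unlabeled data then restore the order $(V/N)^\beta$ of the noiseless rate.

### 4.3 On the Use of the Density Ratio

**Theorem 5.** *There is a learner that is given $w$ and whose output $f$ satisfies $\mathbf E\,\mathcal E_Q(f)\le C\,r_{\rm rat}$ on every instance, where*
$$r_{\rm rat}=\begin{cases}(V/N)^\beta&\text{if }\alpha\le2,\\[2pt] \min\big\{\sqrt{V/N},\ \gamma^{1-2\beta}(V/N)^\beta\big\}&\text{if }\alpha>2.\end{cases}$$

*Proof.* Theorem 2(ii) covers $\alpha=2$, and the first term of the minimum for $\alpha>2$. For the remaining cases, put $\tau_j=V^\beta(N/2^j)^{1/\alpha}$. Run one ERM in each of the blocks $B_0=\{w>\tau_0\}$ and $B_j=\{\tau_j<w\le\tau_{j-1}\}$, $j\ge1$. These blocks cover $Q$-almost all of $X$.

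Markov's inequality gives $P(B_j)\le2^j/N$. In particular, $Q(B_0)\le(V/N)^\beta$ by (3). On the other blocks we use $w\le\tau_{j-1}$ and (1), and obtain
$$\mathbf E\,\mathcal E_Q(f)\le C\Big(\frac VN\Big)^\beta\Big(1+\sum_{j\ge1}2^{-j/\alpha}\min\Big\{2^{j/2},\ \frac{\log(e+\gamma^22^j)}{\gamma}\Big\}\Big).$$
For $\alpha<2$, the sum is bounded. For $\alpha>2$ and $\gamma>0$, splitting it at $2^j=\gamma^{-2}$ bounds it by $C\gamma^{2/\alpha-1}=C\gamma^{1-2\beta}$. ∎

### 4.4 On the Optimality of the Three Bounds

One class gives all the lower bounds. Let $s=\lfloor d/2\rfloor$. For each prime $q$, let $\Pi_q=\{1,\dots,s\}\times\mathbb F_q^2\times[0,1)$. Let $X$ be the disjoint union of the sets $\Pi_q$ and a point $o$.

A classifier in $\mathcal H_d$ is specified by a prime $q$ and non-vertical lines $L_1,\dots,L_s\subset\mathbb F_q^2$. It is positive exactly on $\{(i,v,t)\in\Pi_q: v\in L_i\}$. A shattered set lies in a single $\Pi_q$, and its points with a given index $i$ have distinct, collinear coordinates $v$. Three collinear points cannot be shattered by lines. So $\mathcal H_d$ has VC dimension at most $2s\le d$.

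We first study a *planted model* with parameters $q$ and $u,g\in(0,1]$:

- $P$ spreads mass $u$ uniformly on $\Pi_q$ and puts the rest on $o$.
- The lines $L_i$ defining $h^*$ are independent and uniform.
- $\eta=g\,h^*$ on $\Pi_q$, and $\eta=-1$ elsewhere.

Let $\lambda=nu/(sq)$ be the expected number of examples on one line of one plane. Define
$$M=\{(i,v,t)\in\Pi_q:\ v\in L_i\ \text{ or }\ v-(0,1)\in L_i\},$$
so that $P(M)=2u/q$. The next proposition uses the second moment method of combinatorial testing (see, e.g., [18]), with a standard truncation.

**Proposition 6.** *There is an absolute constant $c_1\in(0,1]$ with the following property. If*
$$\lambda\le\frac{c_1}{g^2}\Big(1+\frac{\log q}{\ell(g)}\Big),$$
*then the output $f$ of any randomized learner satisfies $\mathbf E\,P(f\ne h^*\mid M)\ge1/4$ in the planted model.*

*Proof.* Put $z=(1+3g^2)/(1-g^2)$ and $T=\log q/\log z$, with $T=0$ if $g=1$. We have $\log z\le Cg^2\ell(g)$ for an absolute constant. Treating $g\le1/2$ and $g>1/2$ separately, we see that a small enough $c_1$ ensures $\lambda\le\max\{1,T\}/64$.

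Fix $i$ and all the lines other than $L_i$. Let $\mathbb P_v$ be the law of $S$ when $L_i$ is uniform among the $q$ non-vertical lines through $v$. Let $\mathbb P_\emptyset$ be its law when $\eta=-g$ on the whole plane $i$. We claim that $\mathrm{TV}(\mathbb P_v,\mathbb P_\emptyset)\le1/4$.

If $\lambda\le1/64$, the claim holds because the two samples can be coupled to agree unless an example falls on $L_i$.

Otherwise, $g<1$ and $\lambda\le T/64$. Let $n(E)$ count the examples of plane $i$ whose coordinate $v$ lies in $E$. The likelihood ratio $\Lambda_L$ of a line $L$ against $\mathbb P_\emptyset$ is the product of $(1+gy)/(1-gy)$ over the examples on $L$. Under $\mathbb P_\emptyset$ and given the inputs, these factors are independent, with mean $1$ and second moment $z$. Define
$$Z=\frac1q\sum_{L\ni v}\Lambda_L\,\mathbf I[n(L)\le T]\ \le\ \frac{d\mathbb P_v}{d\mathbb P_\emptyset}.$$
Markov's inequality gives $\mathbf E_\emptyset Z\ge1-\lambda/T$. By convexity, $z^k\le1+qk/T$ for $0\le k\le T$. Two distinct lines through $v$ meet only at $v$, so
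$$\mathbf E_\emptyset Z^2\le1+\frac1{qT}\sum_{L,L'\ni v}\mathbf E\,n(L\cap L')=1+\frac{q\lambda+(q-1)\lambda}{qT}\le1+\frac{2\lambda}T .$$
Hence $\mathrm{TV}(\mathbb P_v,\mathbb P_\emptyset)\le\mathbf E_\emptyset(1-Z)_+\le\sqrt{4\lambda/T}\le1/4$, which proves the claim.

Now draw a test point $(i,v,t)$ from $P(\cdot\mid M)$. Given this point and the lines other than $L_i$, two cases are equally likely. Either $h^*=+1$ at the point and $S\sim\mathbb P_v$, or $h^*=-1$ at the point and $S\sim\mathbb P_{v-(0,1)}$. These two laws are within total variation $1/2$, so any prediction is wrong with probability at least $1/4$. ∎

To pass from the planted model to a shift, we hide noiseless points in a fine random set, which finite samples cannot detect. Hiding of this kind also underlies the lower bound of [9].

**Theorem 7.** *Let $\mathcal H=\mathcal H_d$, and let $n\ge d\ge2$, $\gamma\in[0,1]$ and $V\ge2$ be arbitrary. For every learner, possibly randomized and improper, there is an instance on which $\mathbf E\,\mathcal E_Q(f)$ is at least*

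*(a) $c\min\{1,r_{\rm src}\}$, if the learner sees only $S$;*

*(b) $c\min\{1,r_{\rm unl}\}$, if it also sees $m$ unlabeled draws from each marginal, for any given finite $m$;*

*(c) $c\min\{1,r_{\rm rat}\}$, if it is given $P$ and $Q$.*

*Proof.* If $\gamma<N^{-1/2}$, raising $\gamma$ to $N^{-1/2}$ shrinks the set of instances and changes none of the rates. So we may assume $\theta=1/\gamma$. Put $c_0=(1-2^{-\beta})/2$. Since $V\ge2$, we have $1+2c_0V^\beta\le V^\beta$.

*Construction for (a) and (b).* Let $F=N/\theta^2$ in case (a), and $F=K$ in case (b). In both cases $1\le F\le N/\theta^2$. By Bertrand's postulate, choose a prime $q$ with $F^{\beta/2}<q\le2F^{\beta/2}$. Set
$$\phi=\frac1{\lceil2\theta\rceil},\qquad g=\phi+(1-\phi)\gamma,\qquad \lambda=\frac{c_1\theta^2}{8}\Big(1+\frac{\log q}{\ell(\gamma)}\Big),\qquad u=\frac{\lambda sq}{n}.$$
Then $u\le\theta^2q^2/(8N)\le1$. Also $g\le2\gamma$ and $\ell(g)\le2\ell(\gamma)$, so $\lambda$ meets the condition of Proposition 6.

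Take $P$, $h^*$ and $M$ as in the planted model. Divide $[0,1)$ into $R$ equal cells, and each cell into $1/\phi$ equal parts. Select one part in each cell, uniformly and independently, and let $G$ be the union of the selected parts.

On $\Pi_q$, let $\eta=h^*$ where $t\in G$, and $\eta=\gamma h^*$ where $t\notin G$. Elsewhere let $\eta=-1$. This function has margin $\gamma$. Put $M_G=M\cap\{t\in G\}$ and $\mu=P(M_G)=2\phi u/q$. Since $\phi\ge1/(3\theta)$, $s\ge d/3$ and $\log q\ge\frac\beta2\log F$,
$$(V\mu)^\beta\ge c\,\rho\Big(1+\frac{\log F}{\ell(\gamma)}\Big)^\beta.\tag{6}$$

In case (a), define the target by
$$w=1-\zeta+\frac\zeta\mu\mathbf I_{M_G},\qquad \zeta=\min\{1,\ c_0(V\mu)^\beta\}.$$
Then $\|w\|_\alpha\le1+\zeta\mu^{-\beta}\le V^\beta$.

In case (b), define it by
$$w=1-\frac{\zeta q}2+\frac\zeta\mu\mathbf I_{M_G}+\frac{\zeta q}{2u}\mathbf I_{\Pi_q\setminus M},\qquad \zeta=\min\Big\{\frac2q,\ c_0(V\mu)^\beta\Big\}.$$
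This is a probability density with respect to $P$. Since $q/2\le\theta^\beta$ and $\phi\le1/\theta$, its last term has norm at most
$$\frac{\zeta q}{2}u^{-\beta}=\zeta\mu^{-\beta}(q/2)^{1-\beta}\phi^\beta\le\zeta\mu^{-\beta}.$$
So again $\|w\|_\alpha\le V^\beta$. Moreover, the average of this $w$ over $G$ is $1-\frac{\zeta q}2+\frac{\zeta q}{2u}\mathbf I_{\Pi_q}$, which does not depend on the lines.

*Reduction to the planted model.* In both cases, $|\eta|=1$ and $w\ge\zeta/\mu$ on $M_G$. Hence
$$\mathcal E_Q(f)\ge\zeta\,P(f\ne h^*\mid M_G).$$
Consider the $n$ labeled examples, the $m$ target draws (with $m=0$ in case (a)), and a test point from $P(\cdot\mid M_G)$. Each of these draws can be generated by first choosing a uniform cell, and then consulting $G$ only in that cell. The chosen cells are distinct except with probability at most $(n+m+1)^2/R$. Take $R$ large enough that this is at most $1/8$.

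Up to total variation $1/8$, we may therefore give each draw its own independent copy of $G$. After this change, $S$ follows the planted model with parameter $g$, and the test point has law $P(\cdot\mid M)$. The unlabeled samples are independent of the lines, of $S$ and of the test point, so they act only as internal randomness of the learner. By Proposition 6, the risk averaged over the lines and $G$ is at least $\zeta(1/4-1/8)$. Some instance therefore has risk at least $\zeta/8$.

*Conclusion of (a) and (b).* Part (a) now follows from (6). For (b), either $\gamma\le1/2$ and $\ell(\gamma)$ is bounded, or $K\le\theta\le2$. In both cases, (6) gives $(V\mu)^\beta\ge c\,r_{\rm unl}$. It remains to bound $2/q$. If $K=1$, then $2/q=1$. Otherwise $\rho\le1/K$, and
$$\frac2q\ge K^{-1/2}\ge\rho\sqrt K\ge\frac\rho2(1+\log K)\ge\frac{r_{\rm unl}}2 .$$
This proves (b).

*Part (c).* Let $g\in[\gamma,1]$. Use the planted model with $q=2$ and $u=c_1s/(ng^2)\le1$. Then $\lambda=c_1/(2g^2)$ and $M=\Pi_2$. Put
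$$w=1-\zeta+\frac\zeta u\mathbf I_{\Pi_2},\qquad\zeta=\min\{1,c_0(Vu)^\beta\}.$$
As above, $\|w\|_\alpha\le V^\beta$. Neither $P$ nor $Q$ depends on the lines, so Proposition 6 applies to a learner that knows both. Its average risk is at least
$$\frac{g\zeta}4\ge c\,g\,\min\Big\{1,\frac V{Ng^2}\Big\}^\beta .$$
Take $g=1$ if $\alpha\le2$, and $g=\min\{1,\max\{\gamma,\sqrt{V/N}\}\}$ if $\alpha>2$. ∎

An excess risk never exceeds one. Theorems 3, 4, 5 and 7 therefore show that, in the worst case over classes of VC dimension at most $d$, the three minimax risks are
$$\min\{1,r_{\rm src}\},\qquad\min\{1,r_{\rm unl}\},\qquad\min\{1,r_{\rm rat}\},$$
up to factors that depend only on $\alpha$. Particular classes may admit faster rates, and we have not determined the smallest unlabeled sample that attains $r_{\rm unl}$. The learner of Theorem 4 uses only ERM and a weighted search for a disagreeing pair of classifiers, which suggests testing it wherever these two steps can be approximated.
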